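# The Power of Horizon Windows under Random Arrivals: Asymptotically Sharp Competitive Ratios for One-Way Trading

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-way trading when prices in $[L,U]$ arrive in random order, or i.i.d. from an unknown distribution, and the horizon is known only to lie in a window $[N^-,N^+]$. The trader holds $k\le N^-$ units and sells at most one unit per slot. Let $\theta=U/L$ and $R=N^+/N^-$. We determine the optimal competitive ratio $\alpha$ up to a factor $1+o(1)$ as $\theta,R\to\infty$ at any relative rates, uniformly in $k$. (i) For the classical problem $k=1$, it obeys the harmonic law $1/\alpha\sim1/\ln\theta+1/\ln R$. (ii) For fixed $k$, it is the value of a variational problem on an interval, which for unbounded prices is asymptotic to an explicit constant times $\ln R$. (iii) For growing $k$, it is $K(1-\theta^{-1/K})$ with $K=\ln R/\ln\min\{k,\ln R\}$. This is the adversarial latest-horizon formula, evaluated at an effective horizon. (iv) If the distribution is known, the same formula holds for every $k$ with $K=\ln R/\ln\ln R$. All four upper bounds come from one algorithm, which trades only at record prices and sizes its trades by a leave-one-out statistic.

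## 1 Introduction

In the One-way Trading Problem (OTP), a trader sells a fixed inventory at prices revealed one at a time (El-Yaniv et al., 2001). If prices are adversarial and the market can close without warning, the optimal competitive ratio is $1+\ln\theta$ (Cao et al., 2020). Anonymous (2026) asks how much the trader gains from knowing an earliest horizon $N^-$ and a latest horizon $N^+$. That paper shows that $N^-$ alone is worthless. With $N^+$ alone, its Latest Horizon Algorithm (LHA) attains the optimal ratio $1+\Phi(N^+-1)$, where

$$\Phi(K):=K\bigl(1-\theta^{-1/K}\bigr).\tag{1}$$

In a long market, however, adversarial prices leave little to gain. As the horizon grows, even exact knowledge of it lowers the ratio only to $1+W((\theta-1)/e)$, where $W$ is the Lambert function. This is still asymptotic to $\ln\theta$.

Horizon information matters far more when prices arrive in random order. An exact horizon then gives ratio at most $e$ for every $\theta$, by the secretary rule. With a window, the known guarantees use either the prices or the horizon:

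- The ratio $1+\ln\theta$ is always available.
- For one unit, $\ln N^++O(1)$ is available, against a lower bound of $\Omega(\log N^+/\log\log N^+)$ (Hill & Krengel, 1991; Oveis Gharan & Vondrák, 2011).
- For i.i.d. prices and asymptotically large inventories, $1+\ln R$ is available (Balseiro et al., 2023).

We know of no tight bound that combines the window with the price range, or that tracks the inventory size. We find the leading term of the optimal ratio in all three parameters.

**(i) One unit.** In Section 4 we prove the harmonic law

$$\alpha\sim\frac{\ln\theta\,\ln R}{\ln\theta+\ln R}\qquad(\theta,R\to\infty),$$

with explicit error terms (Corollary 1). Price information and horizon information enter symmetrically. When $\theta=R$, using both halves the ratio that either gives alone. For unbounded prices and $N^-=1$, our lower bound is $\ln N^+-3$. This closes the gap in Oveis Gharan & Vondrák (2011) up to an additive constant.

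**(ii) Small inventories.** In Section 3 we define a *ladder value* $\Psi$. In Section 4 we show that the optimal ratio lies between $\Psi-2$ and $\Psi+14(\Psi+5)^{2/3}$ whenever $k\le\Psi/2+3$ (Theorems 1–2). The upper bound comes from the *Leave-One-Out Algorithm (LOOA)*.

**(iii) All inventories.** In Section 5 we show that for $k,\theta,R\to\infty$ the ratio is asymptotic to $\Phi(\ln R/\ln\min\{k,\ln R\})$ (Theorem 3). A randomly ordered market thus behaves like the adversarial market of LHA, with one round for each factor $\min\{k,\ln R\}$ in the window. Theorem 4 joins the regimes.

**(iv) Known distributions.** Also in Section 5, we show that for a known distribution and $\theta,R\to\infty$ the ratio is asymptotic to $\Phi(\ln R/\ln\ln R)$, uniformly in $k$ (Theorem 5).

Appendix A discusses related work and the ideas we borrow. The remaining appendices contain the proofs.

## 2 Preliminaries

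**OTP with a Horizon Window.** Normalize $L=1$ and $U=\theta>1$. We allow $\theta=\infty$, meaning that prices have no upper bound. Prices $p_1,\dots,p_N$ arrive sequentially. After seeing $p_t$, the trader irrevocably sells $x_t\in[0,1]$, subject to $\sum_tx_t\le k$, and earns $\mathrm{ALG}=\sum_tp_tx_t$.

The trader knows $\theta$ and integers $1\le k\le N^-<N^+$ such that $N^-\le N\le N^+$. The last slot is not announced, and unsold inventory is worthless. The benchmark $\mathrm{OPT}$ is the sum of the $k$ largest prices. For $k=1$ this is the model of Anonymous (2026), apart from how prices arrive.

Divisibility is immaterial. Draw $u$ uniformly from $[0,1)$ and sell a whole unit whenever $\lfloor u+\sum_{s\le t}x_s\rfloor$ increases. This sells at most $k$ units and preserves expected revenue. Our results therefore also cover the $k$-secretary problem with the expected-value objective.

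**Arrival Models.** In each model an adversary chooses $N$ in the window.

- **Random order (OTP-RO):** the adversary chooses $N$ prices, which arrive in uniformly random order.
- **Unknown i.i.d. (OTP-UI):** prices are independent draws from a hidden distribution on $[1,\theta]$ with finite mean.
- **Known i.i.d. (OTP-KI):** as in OTP-UI, but the trader is given the distribution.

**Competitive Ratio.** A possibly randomized algorithm is $\alpha$-competitive if $\mathbb E\,\mathrm{OPT}\le\alpha\,\mathbb E\,\mathrm{ALG}$ for every choice of the adversary. Conditioning on the multiset of prices shows that the optimal ratios satisfy

$$\alpha^*_{\rm KI}\le\alpha^*_{\rm UI}\le\alpha^*_{\rm RO}.$$

**Notation.** Put $a=\ln\theta$ and $b=\ln R$, and write $x\sim y$ when $x/y\to1$. For $a=\infty$, read $\Phi(K)=K$ and $ab/(a+b)=b$. The function $\Phi$ is increasing and $\Phi(K)/K$ is nonincreasing. Hence $K\sim K'$ implies $\Phi(K)\sim\Phi(K')$, uniformly in $a$. Also,

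$$(1-1/e)\min\{a,K\}\le\Phi(K)\le\min\{a,K\}.\tag{2}$$

## 3 The Ladder Value

A *ladder* is a finite set of points $u_j\in[0,b]$ with finite weights $w_j\ge0$ such that $\sum_jw_j\le a$. It describes a price distribution: $u_j$ is a quantile on a logarithmic scale, and the price rises there by the factor $e^{w_j}$.

Keep each point independently with probability $1-e^{-w_j}$. The distances between consecutive kept points are the *gaps*. Define

$$\psi_k(h):=\frac1k\sum_{i=1}^k(1-e^{-h})^i,\qquad \Psi_k(a,b):=\sup_{\text{ladders}}\ \mathbb E\sum_{\text{gaps }h}\psi_k(h).\tag{3}$$

We have $\psi_1/k\le\psi_k\le\psi_1$ and $\psi_1(h)\le\min\{1,h\}$. Thus $\Psi_1/k\le\Psi_k\le b$. The next proposition, proved in Appendix B, evaluates $\Psi_k$ in three regimes.

**Proposition 1.** *(Ladder Value)*

1. *$\frac{ab}{a+b}-2\le\Psi_1(a,b)\le\frac{ab}{a+b}+1$.*
2. *$\eta_kb-1\le\Psi_k(\infty,b)\le\eta_kb$, where $\eta_k:=\sup_{h>0}\psi_k(h)/h$.*
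3. *If $k$, $a$ and $b/\ln k$ all tend to infinity, then $\Psi_k(a,b)\sim\Phi(b/\ln k)$.*

For example, $\eta_1=1$ and $\eta_2\approx0.549$.

## 4 Small Inventories: The Harmonic Law and Beyond

### 4.1 The Leave-One-Out Algorithm (LOOA)

We call each arrival an *item*. Ties between prices are broken by independent uniform tags. In OTP-RO we may attach the tags before shuffling and condition on them, so the items are strictly ranked.

For a set $A$ of items, let $q_1\ge q_2\ge\cdots$ be its prices, padded with zeros. Define

$$M(A)=q_1,\qquad S(A)=\sum_{i\le k}q_i,\qquad D(A)=\sum_{e\in A}\bigl(S(A)-S(A\setminus e)\bigr)=\sum_{i\le k}(q_i-q_{k+1}).$$

Let $A_t$ be the set of the first $t$ items. Slot $t$ is a *record* if its item is the best in $A_t$.

A pursuit algorithm earns a fixed fraction of each increment $S(A_t)-S(A_{t-1})$ as it occurs. For $k>1$ this wastes inventory, because the price that causes the increment may be only the $k$-th best so far.

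Random order offers a cheaper way. Given $A_t$, the increment has mean $D(A_t)/t$, and slot $t$ is a record with probability $1/t$. Earning $D(A_t)$ at records, and nothing elsewhere, therefore gives the same expected revenue while always selling at the best price seen.

LOOA adds a short opening phase to cover the earliest horizon. Its revenue targets are

$$G_t(A)=\begin{cases}0,&t\le N^-/2,\\2S(A),&N^-/2<t\le N^-,\\D(A),&t>N^-.\end{cases}\tag{4}$$

**Algorithm 1** Leave-One-Out Algorithm (LOOA)

1. **Initialize:** $\mu\leftarrow\Psi_k(a,b)+5$, $\ B\leftarrow\mu+2+6\mu^{2/3}$, $\ Z_0\leftarrow0$.
2. **for** each slot $t$ **do**
3. $\quad$ $Y_t\leftarrow G_t(A_t)/(kM(A_t))$ if $t$ is a record; otherwise $Y_t\leftarrow0$.
4. $\quad$ Sell $x_t=kY_t/B$ if $Z_{t-1}\le B-2$; otherwise sell nothing.
5. $\quad$ $Z_t\leftarrow Z_{t-1}+Y_t$.
6. **end for**

Since $Y_t\in[0,2]$, total sales never exceed $k$. Each trade is at most $2k/B$, so LOOA is feasible when $B\ge2k$. Any upper bound on $\Psi_k$ may replace it in Line 1, and then replaces it in the guarantee below.

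### 4.2 The Competitive Ratio of LOOA

The variable $Z_t$ measures planned spending. Two lemmas control it for any fixed set of $n\le N^+$ items in random order, including sets with $n<N^-$.

**Lemma 1.** *(Expected Spending) $\mathbb EZ_n\le\Psi_k(a,b)+5$.*

**Lemma 2.** *(Concentration) $\operatorname{Var}Z_n\le18\,\mathbb EZ_n$.*

The proofs are in Appendices C and D. Lemma 2 uses only that the amount planned at a record is a bounded function of the unordered set seen so far. This is why its constant does not depend on $k$, $\theta$ or $R$.

**Theorem 1.** *(LOOA Competitive Ratio) Let $\Psi=\Psi_k(a,b)$. If $k\le\Psi/2+3$, then LOOA is feasible and*

$$\alpha^*_{\rm RO}\le\Psi+14(\Psi+5)^{2/3}.$$

The proof is in Appendix E.

### 4.3 Optimality and the Harmonic Law

For the lower bound, the market closes just before the first price that exceeds a hidden random ceiling. Conditioned on the ceiling and the horizon, the prices are still i.i.d. The ceiling makes every increment of the optimum cost exactly what LOOA pays for it.

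**Theorem 2.** *(LOOA Optimality) For all parameters, $\alpha^*_{\rm UI}\ge\Psi_k(a,b)-2$.*

The proof is in Appendix F. Combining Theorems 1–2 with Proposition 1 gives the following two results.

**Corollary 1.** *(Harmonic Law) Let $k=1$ and $\Lambda=\ln\theta\ln R/(\ln\theta+\ln R)$. Then*

$$\Lambda-4\le\alpha^*_{\rm UI}\le\alpha^*_{\rm RO}\le\Lambda+1+14(\Lambda+6)^{2/3}.$$

**Corollary 2.** *(Fixed Inventory) Fix $k$ and let $\theta,R\to\infty$. Then $\alpha^*_{\rm UI}\sim\alpha^*_{\rm RO}\sim\Psi_k(a,b)$. For $\theta=\infty$, both ratios are asymptotic to $\eta_k\ln R$.*

## 5 All Inventories: Unification through an Effective Horizon

### 5.1 Growing Inventories

Once $k$ exceeds about $\ln R$, more inventory stops helping. The obstacle is present even when the distribution is known.

**Lemma 3.** *(Saturation) As $R\to\infty$, uniformly in $k$ and $\theta$,*

$$\alpha^*_{\rm KI}\ge(1-o(1))\bigl(1+\Phi(b/\ln b)\bigr).$$

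For the matching upper bound, we deal the slots in rotation to several copies of LOOA. Each copy receives an inventory small enough for Theorem 1.

**Theorem 3.** *(Effective Horizon) If $k,\theta,R\to\infty$ at any relative rates, then*

$$\alpha^*_{\rm UI}\sim\alpha^*_{\rm RO}\sim K\bigl(1-\theta^{-1/K}\bigr),\qquad K=\frac{\ln R}{\ln\min\{k,\ln R\}}.$$

**Theorem 4.** *(Unified Optimal Ratio) As $\theta,R\to\infty$, uniformly over $1\le k\le N^-$,*

$$\alpha^*_{\rm UI}\sim\alpha^*_{\rm RO}\sim\Psi_{\min\{k,\lceil\ln R\rceil\}}(\ln\theta,\ln R).$$

Lemma 3 is proved in Appendix G, and both theorems in Appendix H.

### 5.2 The Power of Knowing the Distribution

A trader who knows the distribution can simulate a larger market, run LOOA there, and execute only the trades that fall on real prices. This gives a small inventory the advantage of a large one.

**Theorem 5.** *(Known Distribution) As $\theta,R\to\infty$, uniformly over $1\le k\le N^-$, we have $\alpha^*_{\rm KI}\sim\Phi(\ln R/\ln\ln R)$.*

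For one unit and unbounded prices, knowing the distribution is therefore worth a factor $(1+o(1))\ln\ln R$. For $k\ge\ln R$ it is worth nothing to first order.

Lemma 3 also shows that an earliest horizon alone remains worthless in the most favorable of our models.

**Corollary 3.** *(Infinite Latest Horizon) Fix $k$, $N^-$ and a finite $\theta$. As $N^+\to\infty$, all three optimal ratios converge to $1+\ln\theta$.*

Both results are proved in Appendix I.

## 6 Conclusion and Future Work

Under random arrivals, the leading term of the optimal ratio depends on the horizon window only through $\ln(N^+/N^-)$. For one unit, this quantity combines harmonically with $\ln(U/L)$. For many units, it sets the number of rounds in the adversarial latest-horizon formula.

Our error terms are too large to identify the optimum for narrow windows. We also have no closed form for $\Psi_k$ when $k\ge2$ is fixed and $\ln\theta$ is comparable to $\ln R$. Whether the harmonic law extends to edge-weighted matching is a natural next question.

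## A Related Works

**A.1 One-way Trading.** El-Yaniv et al. (2001) solve the adversarial problem with an exact horizon. Wang et al. (2025) consider rate limits, late notice and horizon predictions. Anonymous (2026) introduces the earliest and latest horizons in OTP and obtains formula (1). The pursuit principle in Section 4.1 is that of Lin et al. (2019), and LHA is an instance of it. All these works assume adversarial prices.

**A.2 Secretary and Prophet Problems.** Hill & Krengel (1991) and Oveis Gharan & Vondrák (2011) study selecting the best item when only an upper bound on $N$ is known. Their rules use ranks alone and cannot benefit from a price range. For a known horizon, Correa et al. (2019) reduce value-based rules to rank-based rules by a Ramsey argument, which does not address a prescribed moderate $\theta$.

For known distributions, Hajiaghayi et al. (2007) and Alijani et al. (2020) show that horizon uncertainty rules out constant ratios. The instance in Lemma 3 is of their type, tuned to give the leading constant. Giambartolomei et al. (2024) study horizon distributions that do admit constant ratios.

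**A.3 Resource Allocation.** Balseiro et al. (2023) treat several resources, i.i.d. requests and budgets proportional to the horizon. Their ratio $1+\ln R$ is optimal up to constants and a factor $\ln\ln R$. We treat one resource, but cover every inventory size, every price range and random order.

**A.4 Techniques.** Conditioning on the unordered set of past arrivals follows Kesselheim et al. (2014). Stopping with a $1/x$ tail is a standard device in lower bounds for dependent prices; compare Hill & Kertz (1983). Inequality (6) follows from the Bernoulli–Laplace spectrum (Diaconis & Shahshahani, 1987), and we include a short proof. To our knowledge, the leave-one-out trading rule and the ladder characterization are new.

## B Proof of Proposition 1

**Part 2.** The gaps have total length at most $b$, which gives the upper bound. For the lower bound, place points at $0,h,\dots,\lfloor b/h\rfloor h$ and let their weights tend to infinity. The value tends to $\lfloor b/h\rfloor\psi_k(h)\ge b\psi_k(h)/h-1$.

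**Part 1.** The case $a=\infty$ follows from Part 2, so let $a$ be finite. Add $0$ and $b$ to the kept points, and let $V$ be the resulting sum of $\psi_1$ over gaps. The original sum lies in $[V-2,V]$.

Let $d(x)$ be the distance from $x$ to the next kept point on its right. A gap of length $h$ contributes $1-e^{-h}$ to the integral of $e^{-d(x)}$. Therefore

$$\mathbb EV=\int_0^b\!\int_0^\infty\Pr[d(x)\le s]\,e^{-s}\,ds\,dx.$$

The region $x+s\ge b$ contributes at most $\int_0^\infty se^{-s}ds=1$. Elsewhere the probability is $1-e^{-w(x,x+s]}$, where $w(I)$ is the total weight in $I$. Since $\int_0^bw(x,x+s]\,dx\le as$, Jensen's inequality gives

$$\mathbb EV\le1+b\int_0^\infty(1-e^{-as/b})e^{-s}\,ds=1+\frac{ab}{a+b}.$$

Conversely, take $J$ equally spaced points spanning $[0,b]$, each of weight $a/J$. As $J\to\infty$, we have $\liminf\Pr[d(x)\le s]\ge1-e^{-as/b}$. Fatou's lemma yields $\liminf\mathbb EV\ge ab/(a+b)$.

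**Part 3.** For the lower bound, put $h=\ln(k\ln k)$ and $J=\lfloor b/h\rfloor+1$. Place $J$ points at spacing $h$, each of weight $a/J$ (arbitrarily large if $a=\infty$). Every gap contributes at least $(1-e^{-h})^k\ge1-1/\ln k$. The expected number of gaps is at least $\Phi(J)-1$. Since $J\sim b/\ln k$ and $\Phi(J)\to\infty$, the bound follows.

For the upper bound, put $h=\ln(k/\ln k)$ and $J=\lceil b/h\rceil$. Consider the cells $[ih,(i+1)h)$ for $0\le i<J$. The left endpoints of gaps longer than $h$ lie in different cells. The expected contribution of those gaps is therefore at most

$$\sum_{\text{cells }I}\bigl(1-e^{-w(I)}\bigr)\le\Phi(J),$$

by concavity. A gap of length $y\le h$ contributes

$$\psi_k(y)\le\frac{e^y-1}{k}\le\frac yh\cdot\frac{e^h}{k}=\frac{y}{h\ln k}.$$

These gaps have total length at most $b$, and their expected number is at most $a$. They contribute at most $\min\{a,b/h\}/\ln k$, which is $o(\Phi(J))$ by (2). Finally, $J\sim b/\ln k$. ∎

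## C Proof of Lemma 1

### C.1 Levels and Useful Arrivals

The following identity drives both this proof and that of Theorem 2.

Suppose that the ranked items are randomly partitioned into intervals, called *levels*, independently of the arrival order. Suppose also that any two items with prices $p'\le p$ share a level with probability $p'/p$.

Let $C(A)$ count the items of $A$ in the level of its best item. Then $\Pr[C(A)\ge i]=q_i/q_1$ for every $i\ge1$. Hence

$$\frac{D(A)}{M(A)}=\sum_{i\le k}\Pr[i\le C(A)\le k]=\mathbb E\bigl[C(A)\mathbf 1\{C(A)\le k\}\bigr].$$

Call an arrival *useful* if it is among the first $k$ arrivals of its level and no item of a higher level has preceded it. Arrival $t$ is useful exactly when it lies in the top level of $A_t$ and $C(A_t)\le k$. Given $A_t$ and the levels, the last arrival is uniform in $A_t$. Thus

$$\Pr[t\text{ is useful}\mid A_t]=\frac{D(A_t)}{t\,M(A_t)}\le\frac kt.\tag{5}$$

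### C.2 Counting Useful Arrivals

Let the prices be $v_1\ge\dots\ge v_n$. Cut between ranks $i$ and $i+1$ independently with probability $1-v_{i+1}/v_i$. The resulting levels satisfy the hypothesis of C.1.

The opening phase contributes at most $2\sum_{N^-/2<t\le N^-}1/t\le2$ to $\mathbb EZ_n$. For $t>N^-$, equation (5) gives $\mathbb EY_t=\Pr[t\text{ is useful}]/k$. It remains to bound the expected number of useful arrivals after slot $N^-$ by $k(\Psi_k+3)$.

Let $r=\lceil n/N^-\rceil$. The probability that $A_t$ misses the best $r$ items is at most $(1-t/n)^r\le e^{-t/N^-}$. By (5), the expected number of useful arrivals on these events is at most

$$k\sum_{t>N^-}\frac{e^{-t/N^-}}t\le k\int_1^\infty\frac{e^{-x}}x\,dx\le k.$$

Every other useful arrival belongs to a level $\{\rho+1,\dots,\rho'\}$ with $\rho+1\le r$, and hence $\rho<R$. Among levels with $\rho<R$, the first and last contribute at most $k$ each.

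Each remaining level lies between consecutive cuts at ranks $1\le\rho<\rho'<R$. For $i\le k$, it has at least $i$ useful arrivals only if the first $i$ arrivals among ranks $1,\dots,\rho'$ all belong to it. This has probability at most $(1-\rho/\rho')^i$. The level therefore contributes at most $k\psi_k(\ln\rho'-\ln\rho)$ in expectation.

The points $\ln i$ for $1\le i<\min\{n,R\}$, with weights $\ln(v_i/v_{i+1})$, form a ladder. Its kept points are exactly the cuts at these ranks. So the remaining levels contribute at most $k\Psi_k(a,b)$ in total. ∎

## D Proof of Lemma 2

**Step 1: Nested subsets decorrelate.** We claim that for $1\le s\le t\le n$ and every function $f$,

$$\operatorname{Var}\bigl(\mathbb E[f(A_s)\mid A_t]\bigr)\le\frac st\operatorname{Var}f(A_s).\tag{6}$$

Define $(T_tf)(A)=\sum_{e\in A}f(A\setminus e)$ for $|A|=t$, and use counting inner products. Expanding both sides shows that, on functions of $t$-subsets with $1\le t<n$,

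$$T_{t+1}^*T_{t+1}=T_tT_t^*+(n-2t)I.$$

These operators and their adjoints preserve the property of summing to zero. On zero-sum functions, induction gives $\|T_t\|^2\le(t-1)(n-t)$. The case $t=1$ is trivial, and the step is the identity $(t-1)(n-t)+n-2t=t(n-t-1)$.

Conditional expectation over one step is $T_t/t$. Passing to uniform probability measures, it multiplies variance by at most

$$\frac{(t-1)(n-t)}{t^2}\cdot\frac{\binom n{t-1}}{\binom nt}=\frac{(t-1)(n-t)}{t(n-t+1)}\le\frac{t-1}t.$$

Iterating proves (6).

**Step 2: Splitting the spending.** Write $z_t=G_t(A_t)/(kM(A_t))\in[0,2]$ and $\bar Z=\sum_{t\le n}z_t/t$. Given $A_t,\dots,A_n$, the variable $Y_t$ has mean $z_t/t$, and every $Y_s-z_s/s$ with $s>t$ is determined. The variables $Y_t-z_t/t$ are therefore centered and orthogonal. It follows that

$$\operatorname{Var}(Z_n-\bar Z)\le\sum_t\mathbb EY_t^2\le2\,\mathbb EZ_n.$$

Put $\sigma_t^2=\operatorname{Var}z_t\le2\,\mathbb Ez_t=2t\,\mathbb EY_t$. For $s\le t$, inequality (6) and Cauchy–Schwarz give

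$$\operatorname{Cov}(z_s,z_t)\le\sqrt{s/t}\,\sigma_s\sigma_t\le\sqrt{s/t}\,(\sigma_s^2+\sigma_t^2)/2.$$

Consequently,

$$\operatorname{Var}\bar Z\le\sum_t\frac{\sigma_t^2}t\Bigl(\sum_{s\le t}\frac1{\sqrt{st}}+\sum_{s>t}\frac{\sqrt t}{s^{3/2}}\Bigr)\le4\sum_t\frac{\sigma_t^2}t\le8\,\mathbb EZ_n.$$

Hence $\operatorname{Var}Z_n\le(\sqrt2+\sqrt8)^2\,\mathbb EZ_n=18\,\mathbb EZ_n$. ∎

## E Proof of Theorem 1

Feasibility holds because $B\ge\Psi+7\ge2k$. Fix a set of $N$ items and write $s_t=\mathbb ES(A_t)$.

Since the last item is uniform in $A_t$, we have $s_t-s_{t-1}=\mathbb ED(A_t)/t$. As $D\le S$, the sequence $s_t/t$ is nonincreasing. The opening phase has at least $N^-/2$ slots. Therefore

$$\sum_{t\le N}\frac{\mathbb EG_t(A_t)}t\ge\frac{N^-}2\cdot\frac{2s_{N^-}}{N^-}+(s_N-s_{N^-})=\mathrm{OPT}.\tag{7}$$

Condition on $A_t$ and on slot $t$ being a record. The earlier items are then a fixed set in uniformly random order. Lemmas 1–2 apply to that set, and Chebyshev's inequality gives

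$$\Pr[Z_{t-1}>B-2\mid A_t,\ t\text{ is a record}]\le\frac{18\mu}{36\mu^{4/3}}=:\delta.$$

Here $\delta=\mu^{-1/3}/2\le1/2$. An executed trade earns $G_t(A_t)/B$, and a record has conditional probability $1/t$. By (7), $\mathbb E\,\mathrm{ALG}\ge(1-\delta)\,\mathrm{OPT}/B$. Using $\mu=\Psi+5\ge5$, the ratio is at most

$$(\mu+2+6\mu^{2/3})(1+\mu^{-1/3})\le\Psi+14\mu^{2/3}.\qquad∎$$

## F Proof of Theorem 2

**The instance.** Fix a ladder. Give item $t$ the height $H_t=E_t-\ln N^-$, where the $E_t$ are independent standard exponential variables. Its price is

$$p_t=\exp\Bigl(\sum_{j:\,u_j<H_t}w_j\Bigr)\in[1,\theta].$$

Rank items by height, and write $M_t=M(A_t)$ and $S_t=S(A_t)$.

Independently draw a ceiling $\Theta$ with $\Pr[\Theta\ge x]=1/x$ for $x\ge1$. Let $N$ be the largest $t\le N^+$ with $M_t\le\Theta$, or $0$ if there is none.

Given $\Theta$ and $N=n\ge N^-$, the first $n$ prices are i.i.d. from the original distribution conditioned on being at most $\Theta$. This is a legal instance of OTP-UI. An $\alpha$-competitive algorithm must therefore satisfy

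$$\mathbb E[\mathrm{OPT};N\ge N^-]\le\alpha\,\mathbb E[\mathrm{ALG};N\ge N^-].\tag{8}$$

**The algorithm earns at most $k$.** Let $x_t$ be its trades on the full sequence $p_1,\dots,p_{N^+}$. They agree with its actual trades up to slot $N$. Given the heights and the algorithm's coins, slot $t$ is reached with probability $1/M_t$. Hence

$$\mathbb E[\mathrm{ALG};N\ge N^-]\le\mathbb E\sum_t\frac{x_tp_t}{M_t}\le k.$$

**The optimum counts useful arrivals.** By the same conditioning and exchangeability,

$$\mathbb E[\mathrm{OPT};N\ge N^-]\ge\sum_{t=N^-+1}^{N^+}\mathbb E\frac{S_t-S_{t-1}}{M_t}=\sum_{t=N^-+1}^{N^+}\mathbb E\frac{D(A_t)}{tM(A_t)}.$$

Independently sample the kept points of the ladder, and let them divide the height axis into levels. Two items with prices $p'\le p$ share a level with probability $p'/p$. By (5), the last sum is the expected number of useful arrivals in slots $(N^-,N^+]$.

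Continue the sequence forever, and consider only levels $(u,u']$ between consecutive kept points. For $i\le k$, such a level has at least $i$ useful arrivals exactly when the first $i$ heights above $u$ all fall in it. By memorylessness, this has probability $(1-e^{-(u'-u)})^i$. The expected total over these levels is thus $k\,\mathbb E\sum_{\text{gaps }h}\psi_k(h)$.

We now subtract the arrivals outside $(N^-,N^+]$.

- An arrival in these levels has positive height, which has probability $1/N^-$. Slots $t\le N^-$ therefore contribute at most $1$.
- A useful arrival in these levels requires that $A_t$ contain no height above $b$. This has probability $(1-1/N^+)^t$. By (5), slots $t>N^+$ contribute at most $k\sum_{t>N^+}e^{-t/N^+}/t\le k$.

Inequality (8) now gives $\alpha\ge\mathbb E\sum_{\text{gaps }h}\psi_k(h)-2$. Take the supremum over ladders. ∎

## G Proof of Lemma 3

Let $b$ be large, and set

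$$\ell=\ln b,\qquad\Gamma=\lceil b\ell^3\rceil,\qquad J=\lfloor b/\ln\Gamma\rfloor\sim b/\ln b,\qquad Q=\min\{\theta^{1/J},\ell\}.$$

The horizons $n_j=N^-\Gamma^j$, for $0\le j\le J$, lie in the window. Prices take values in $\{1,Q,\dots,Q^J\}$, with

$$\Pr[p\ge Q^j]=\ell k/n_j\qquad(1\le j\le J).$$

These are valid probabilities because $k\le N^-$ and $\ell\le\Gamma$. Independently choose $N\in\{n_0,\dots,n_J\}$ with $\Pr[N\ge n_j]=Q^{-j}$. It suffices to bound the ratio of expectations under this random horizon.

At horizon $n_0$ we have $\mathrm{OPT}\ge k$. At horizon $n_j$ with $j\ge1$, the number of prices at least $Q^j$ is binomial with mean $\ell k$. By Chebyshev's inequality, it is at least $k$ with probability $1-O(1/\ell)$. Therefore

$$\mathbb E\,\mathrm{OPT}\ge(1-o(1))\,k\bigl(1+J(1-1/Q)\bigr)\ge(1-o(1))\,k\bigl(1+\Phi(J)\bigr).$$

The last step uses $J(1-1/Q)=\min\{\Phi(J),J(1-1/\ell)\}$ and $\Phi(J)\le J$.

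Put $n_{-1}=0$, and let $x_t$ be an algorithm's trades on the full sequence of length $n_J$. A slot $t\in(n_{j-1},n_j]$ is reached with probability $Q^{-j}$. Since $x_t\le1$,

$$Q^{-j}p_tx_t\le x_t+Q^{-j}p_t\mathbf 1\{p_t>Q^j\}.$$

Summing and taking expectations gives

$$\mathbb E\,\mathrm{ALG}\le k+\sum_{j<J}n_j\sum_{i=1}^{J-j}Q^i\frac{\ell k}{n_{j+i}}\le k+kJ\ell\sum_{i\ge1}(Q/\Gamma)^i\le k(1+2/\ell).$$

All error terms depend only on $b$. ∎

## H Proofs of Theorems 3 and 4

Put $m=\frac14\min\{a,b/\ln b\}$, which tends to infinity. We first note that, for any $\kappa\to\infty$,

$$\Phi\Bigl(\frac b{\ln\min\{\kappa,m\}}\Bigr)\sim\Phi\Bigl(\frac b{\ln\min\{\kappa,b\}}\Bigr).\tag{9}$$

If $a\ge b/\ln^2b$, then $\ln m\sim\ln b$, so the two arguments are asymptotically equal. Otherwise both arguments are at least $b/\ln b\ge a\ln b$, and both sides are asymptotic to $a$.

### H.1 Proof of Theorem 3

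**Lower bound.** If $k\le b$, apply Theorem 2 and Proposition 1(3). If $k>b$, apply Lemma 3.

**Upper bound.** Let $g=\lceil k/m\rceil$ and $k'=\lfloor k/g\rfloor$. Either $k\le m$ and $k'=k$, or $m/2-1\le k'\le m$. In both cases

$$k'\le m,\qquad k'\to\infty,\qquad gk'\sim k,\qquad\ln k'\sim\ln\min\{k,m\}.$$

Deal the slots in rotation into $g$ streams, and run LOOA with inventory $k'$ on each. Conditioned on its set of items, a stream is in uniformly random order. Its length lies in $[\lfloor N^-/g\rfloor,\lceil N^+/g\rceil]$. The lower endpoint is at least $k'$, and the logarithmic width $b'$ of this window lies in $[b,b+\ln4]$.

By Proposition 1(3), $\Psi_{k'}(a,b')\sim\Phi(b/\ln k')$. By (2), the latter exceeds $2.5m$. Theorem 1 therefore applies, and each copy is $(1+o(1))\Phi(b/\ln k')$-competitive against its own stream.

It remains to compare the stream optima with $\mathrm{OPT}$. Let $X$ count the overall best $k$ items that fall in a given stream. It is hypergeometric, with mean $\nu\ge k/g-k/N\ge r:=k'-1$ and variance at most $\nu$. Thus

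$$\mathbb E\min\{X,k'\}\ge\frac r\nu\,\mathbb E\min\{X,\nu\}\ge\frac r\nu(\nu-\sqrt\nu)\ge r-\sqrt r.$$

Given $X$, these items form a uniformly random subset of the best $k$. The stream optimum therefore has expectation at least $(r-\sqrt r)\,\mathrm{OPT}/k$. Summing over the $g$ streams gives $(1-o(1))\,\mathrm{OPT}$. Equation (9) completes the proof. ∎

### H.2 Proof of Theorem 4

Every parameter sequence with $a,b\to\infty$ has a subsequence on which $k$ is constant or $k\to\infty$. It suffices to prove the claim on such subsequences.

For constant $k$, we have $\Psi_k\ge\Psi_1/k\to\infty$, so Theorems 1–2 apply. For $k\to\infty$, combine Theorem 3 with Proposition 1(3), applied to the index $\min\{k,\lceil b\rceil\}$. ∎

## I Proofs for Section 5.2

### I.1 Proof of Theorem 5

Lemma 3 gives the lower bound. Keep $m$ as in Appendix H. If $k\ge m/\ln m$, the upper bound follows from Theorem 3 and (9).

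Otherwise, let $g=\lfloor m/(k\ln m)\rfloor$, so that $m/(2\ln m)\le gk\le m/\ln m$. In each real slot, draw $g-1$ independent samples from the known distribution. Insert the real price among them at a uniformly random position. Feed these $g$ prices to a virtual copy of LOOA with inventory $gk$ and window $[gN^-,gN^+]$.

By Proposition 1(3) and (9), we have $\Psi_{gk}(a,b)\sim\Phi(b/\ln b)$, and this eventually exceeds $2m$. By Theorem 1, the virtual copy is $(1+o(1))\Phi(b/\ln b)$-competitive. Each of its trades is at most $2gk/B\le\varepsilon:=1/\ln m$.

Let $\delta=\varepsilon^{1/3}$. In each real slot, order $1-\delta$ times the virtual trade made at the real price. Execute the order if the total ordered, including it, is at most $k$.

The virtual stream is i.i.d. and independent of the insertion positions. Condition on that stream and on the virtual copy's tags. The real orders are then independent and at most $\varepsilon$ each. Their sum has mean at most $(1-\delta)k$ and variance at most $\varepsilon k$.

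An order is refused only if the earlier orders exceed $k-\varepsilon$. Regardless of the current insertion position, this has probability at most

$$\frac{\varepsilon k}{(\delta k-\varepsilon)^2}=O(\varepsilon^{1/3}).$$

The expected real revenue is therefore at least $(1-o(1))/g$ times the expected virtual revenue.

Finally, the virtual stream splits by position into $g$ streams, each distributed as the real one. Taking the best $k$ prices from each shows that the expected virtual optimum is at least $g\,\mathbb E\,\mathrm{OPT}$. ∎

### I.2 Proof of Corollary 3

For fixed $a$, we have $\Phi(K)\to a$ as $K\to\infty$. Lemma 3 thus gives the limiting lower bound $1+a$.

The upper bound is the pursuit rule of Lin et al. (2019). Sell

$$x_t=\frac{S(A_t)-S(A_{t-1})}{(1+a)p_t}\le1,$$

which earns exactly $\mathrm{OPT}/(1+a)$. The first $k$ slots use $k/(1+a)$ units. A later price $p$ that displaces $q$ from the best $k$ uses $(1-q/p)/(1+a)\le\ln(p/q)/(1+a)$ units. These logarithms sum to at most $ka$, so total sales are at most $k$. ∎
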